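\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\begin{document}

\title{{\LARGE\textbf{Exact Moment Closure for Finite, Time-Invariant\\ Birth--Death Master Equations}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The low-order moments of the Chemical Master Equation (CME) usually depend on higher ones, which a Moment Closure Function (MCF) has to supply. Naghnaeian and Del Vecchio proved that affine MCFs are optimal in the worst case over all distributions. We ask how much can be gained on the distributions that a network actually reaches. For every birth--death network with a bounded count and time-invariant propensities, we construct a nonlinear MCF of order two that is exact, for all time and from every deterministic initial state. In normalized moments, its components have Lipschitz constants independent of the rates and of the number of molecules $U$. In contrast, for a network with a cubic propensity, affine MCFs need order proportional to $U$ to attain a fixed accuracy for all time. The construction works at every order. It gives an invariant family of distributions parametrized by their moments, and this family is unique when the stationary distribution is. Finally, we give examples with several species, with jumps of size two, and with time-varying rates in which no MCF improves on the affine worst-case error, even on reachable distributions. In the last example this holds as $U\to\infty$.
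\end{abstract}

\section{Introduction}

The Chemical Master Equation (CME) describes how the distribution of molecule counts in a reaction network evolves. Often only the mean and the variance are wanted. When the propensities are nonlinear, however, the equations for the first $n$ moments typically involve higher moments. A Moment Closure Function (MCF) expresses the missing moments through the first $n$, and so produces a small system of differential equations.

Many MCFs have been proposed, based for example on derivative matching \cite{SH} or maximum entropy \cite{SK}. These are approximations, and standard closures can produce unphysical solutions \cite{SSG}. Other methods enclose the moments between rigorous bounds \cite{DB,IH}. Exact closure is known under special structure, as when finitely many moments obey a closed linear system \cite{Ruess} or the dynamics preserves product-form Poisson distributions \cite{ASY}.

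Naghnaeian and Del Vecchio \cite{NDV} treated the choice of MCF as a min-max problem. They showed that no nonlinear MCF has a smaller worst-case error than the best affine one. Their worst case ranges over all probability vectors. Their moments equation, on the other hand, starts from a deterministic state \cite[Proposition 4]{NDV}, and only some probability vectors can then occur. This restriction does not help affine MCFs, whose error is largest at a point mass. The question is how much it helps nonlinear ones.

In this paper, we show that it can remove the error entirely. Consider any birth--death network on $\{0,\dots,U\}$ with time-invariant propensities. Among all distributions reached from deterministic states, the mean and the variance determine the distribution. They therefore satisfy an exact closed system of two equations, with a Lipschitz MCF. At every order $n<U$, we construct an invariant family of distributions that represents each feasible moment vector exactly once. If the stationary distribution is unique, there is no other such family. For arbitrary initial distributions, the resulting closure is within a factor two of the best worst-case prediction, at every time. We then give three examples, each violating one hypothesis, in which the error of \cite{NDV} cannot be improved on reachable distributions (in one case asymptotically).

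The closest earlier results concern Gaussian mixtures with a common variance. Lindsay \cite{Lindsay} showed that such a mixture with $k$ components is determined by $2k$ moments. Curto and di Dio \cite{CD} parametrized moment sequences by running the heat equation from the boundary of the moment cone. Similar mixtures underlie the extended quadrature method of moments \cite{YLF}, where injectivity of the moment map depends on the kernel \cite{ZHY}. We borrow the idea of flowing from the boundary. For the heat equation, moment trajectories cannot cross because the moment equations are already closed. Here they are not closed, and the absence of crossings is what has to be proved. Our tools are total positivity \cite{KM,MS} and Chebyshev systems \cite{KS}. The use of sign changes to project an invariant set injectively is familiar from monotone dynamics \cite{MPS}. All proofs are collected in the Appendix.

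\section{Preliminaries}

Fix integers $1\le n<U$. Vectors $f\in\RR^{U+1}$ are indexed by $x=0,\dots,U$. The set of probability vectors is $\PP$, and $\delta_x$ is the point mass at $x$. We write $\|\cdot\|$ for the $l_\infty$ norm and $\|\cdot\|_1$ for the $l_1$ norm. We use the normalized count $z=x/U$, and call the values it takes the grid. For a function $g$ on $[0,1]$, let
\begin{equation*}
\langle g,f\rangle=\sum_{x=0}^{U}g(x/U)f_x,\qquad \mu_k(f)=\langle z^k,f\rangle .
\end{equation*}
As in \cite{NDV}, up to this normalization, define
\begin{equation*}
V_nf=[\mu_1(f),\dots,\mu_n(f)]^T,\qquad H_nf=\mu_{n+1}(f).
\end{equation*}

The feasible moment vectors form a convex polytope $\cK_n=V_n\PP$ with nonempty interior in $\RR^n$. Let
\begin{equation*}
\cB_n=\{B\in\PP: V_nB\in\partial\cK_n\}.
\end{equation*}
By the supporting hyperplane theorem, $B\in\cB_n$ if and only if some nonzero polynomial of degree at most $n$ is nonnegative on the grid and vanishes on the support of $B$. Taking $\prod_i(z-z_i)^2$ shows that $\cB_n$ contains every distribution with at most $n/2$ support points.

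Let $\operatorname{sc}(f)$ be the number of sign changes of $f$ after its zero entries are deleted, with $\operatorname{sc}(0)=0$. The set
\begin{equation*}
\cC_n=\{f:\mathbf 1^Tf=0,\ \operatorname{sc}(f)\le n\}
\end{equation*}
is closed, and $\cC_n=-\cC_n$. We need two lemmas about it, in the style of \cite{KS}.

\begin{lemma}\label{lem:cone}
If $f\in\cC_n$, then $|\mu_k(f)|\le 3^k\|V_nf\|$ for all $k\ge1$. In particular, $V_nf=0$ implies $f=0$.
\end{lemma}

\begin{lemma}\label{lem:boundary}
If $B\in\cB_n$ and $P\in\PP$, then $P-B\in\cC_n$.
\end{lemma}

Except in Section \ref{sec:lower}, the network satisfies the following assumptions.

\begin{assumption}\label{as:1}
The state is a single count $S\in\{0,\dots,U\}$, and each reaction changes it by $+1$ or $-1$.
\end{assumption}

\begin{assumption}\label{as:2}
The total birth and death propensities $a_+(x)$ and $a_-(x)$ do not depend on time. They are polynomials of degree at most $l$, with $l\ge2$, and are nonnegative for $x=0,\dots,U$. Also, $a_+(U)=a_-(0)=0$.
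\end{assumption}

These assumptions cover reversible binding with fixed totals, as well as logistic and bistable Schl\"ogl-type models with a conserved total. Absorbing states are allowed. The CME is $\dot P=QP$, where
\begin{align*}
(QP)_x={}&a_+(x-1)P_{x-1}+a_-(x+1)P_{x+1}\\
&-[a_+(x)+a_-(x)]P_x
\end{align*}
and $P_{-1}=P_{U+1}=0$. The next property is classical \cite{KM,MS}. A short proof is included for completeness.

\begin{lemma}\label{lem:vd}
For all $t\ge0$, $e^{tQ}\cC_n\subseteq\cC_n$.
\end{lemma}

\section{Basic Setup}

The polynomial $a_\pm(x)[(x\pm1)^k-x^k]$ has degree at most $k+l-1$. Hence $E_n(t)=V_nP(t)$ obeys
\begin{equation}\label{eq:moments}
\dot E_n=AE_n+b\,[\mu_{n+1},\dots,\mu_{n+l-1}]^T+r
\end{equation}
for constant $A$, $b$ and $r$. An MCF of order $n$ is a function $\phi=[\phi_{n+1},\dots,\phi_{n+l-1}]^T$ on $\RR^n$. Its closed system is
\begin{equation}\label{eq:closed}
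\dot\nu=A\nu+b\phi(\nu)+r,\qquad \nu(0)=E_n(0).
\end{equation}
We call $\phi$ \emph{exact} for an initial distribution if the true moments $E_n(t)$ solve (\ref{eq:closed}) at all $t\ge0$.

For a set $\mathcal A\subseteq\PP$, the optimal worst-case error in the first missing moment is
\begin{equation*}
\rho_{NL}(\mathcal A)=\inf_{\phi_{n+1}}\ \sup_{P\in\mathcal A}\|H_nP-\phi_{n+1}(V_nP)\| .
\end{equation*}
Define $\rho_{affine}(\mathcal A)$ in the same way with $\phi_{n+1}$ affine. These definitions also apply to several species, with $V_n$ collecting the moments of orders $1$ to $n$ and $H_n$ those of order $n+1$. Theorem 8 of \cite{NDV} states that
\begin{equation*}
\rho_{NL}(\PP)=\rho_{affine}(\PP)=:\rho^o .
\end{equation*}

Let $\cR$ be the set of distributions that the CME reaches, at any $t\ge0$, from deterministic initial states. The error of an affine MCF is convex in $P$, and $\cR$ contains all point masses. Therefore
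\begin{equation}\label{eq:range}
0\le\rho_{NL}(\cR)\le\rho_{affine}(\cR)=\rho^o .
\end{equation}
We will see that both ends of this range occur.

\section{Exact Moment Closure}

A distribution-based closure picks one distribution for each moment vector. Accordingly, we call a map $\sigma:\cK_n\to\PP$ a \emph{reconstruction} if $V_n\sigma(y)=y$ for all $y$. No regularity is required. It is \emph{invariant} if the CME maps its range into itself, that is, if
\begin{equation}\label{eq:inv}
e^{tQ}\sigma(y)=\sigma\big(V_ne^{tQ}\sigma(y)\big),\quad y\in\cK_n,\ t\ge0 .
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, for every $1\le n<U$ there is an invariant reconstruction $\sigma$ whose range contains $\cB_n$ and which satisfies
\begin{equation}\label{eq:lip}
|\mu_k(\sigma(y))-\mu_k(\sigma(y'))|\le3^k\|y-y'\|
\end{equation}
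for all $k\ge1$ and $y,y'\in\cK_n$. If the CME has a unique stationary distribution $\pi$, then $\sigma$ is the only invariant reconstruction, and its range is
\begin{equation}\label{eq:M}
\cM_n=\{e^{tQ}B:B\in\cB_n,\ t\ge0\}\cup\{\pi\}.
\end{equation}
\end{theorem}

To obtain an MCF on all of $\RR^n$, we use the standard Lipschitz extension
\begin{equation}\label{eq:phi}
\phi^*_k(\nu)=\min_{y\in\cK_n}\big[\mu_k(\sigma(y))+3^k\|\nu-y\|\big].
\end{equation}
This function is $3^k$-Lipschitz, whatever $U$ and the rates are. By (\ref{eq:lip}), it equals $\mu_k\circ\sigma$ on $\cK_n$.

\begin{corollary}\label{cor:exact}
Under Assumptions \ref{as:1} and \ref{as:2}, the system (\ref{eq:closed}) with $\phi=\phi^*$ has the unique solution
\begin{equation}\label{eq:sol}
\nu(t)=V_ne^{tQ}\sigma(E_n(0)),
\end{equation}
which stays in $\cK_n$. If $P(0)$ has at most $n/2$ support points, then $\nu(t)=E_n(t)$ and $P(t)=\sigma(\nu(t))$ for all $t\ge0$. In particular, one MCF of order two is exact for all deterministic initial states.
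\end{corollary}

\begin{remark}
Unlike the MCF of \cite{NDV}, $\phi^*$ depends on the network, although not on time or on the initial state. It is defined through solutions of the CME, and we do not claim that constructing it is cheaper than solving the CME.
\end{remark}

\subsection{Nonlinear versus Affine Moment Closure Functions}

We now compare $\phi^*$ with affine MCFs, first by the criterion of \cite{NDV} and then by the accuracy of the closed system. The affine MCF may be tuned to the network.

\begin{theorem}\label{thm:sep}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with $U\ge3$.

(a) If $2\le n<U$, then $\rho_{NL}(\cR)=0<\rho_{affine}(\cR)$. If $n=1$ and the chain is irreducible, then $\rho_{NL}(\cR)>0$.

(b) Let $a_-=0$. Suppose that an affine MCF of order $n$ gives $|\nu_1(t)-\mu_1(P(t))|\le1/8$ for all $t\ge0$ and all deterministic initial states. Then, for an absolute constant $c>0$,
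\begin{align*}
n&\ge c\sqrt U&&\text{if }a_+(x)=x(U-x),\\
n&\ge cU&&\text{if }a_+(x)=(x-\lfloor U/2\rfloor)^2(U-x).
\end{align*}
\end{theorem}

Part (a) shows that order two is the least possible in general. In the second network of part (b), an affine closure needs a fixed fraction of the dimension of the CME to give even a rough estimate of the mean. Two nonlinear equations give the mean exactly.

\subsection{Lower Bounds for Other Networks}\label{sec:lower}

The results above require one species, unit jumps, and time-invariant propensities. None of these can be dropped. Each network below has bounded counts and polynomial propensities, so it belongs to the class studied in \cite{NDV}.

\begin{theorem}\label{thm:lower}
(a) \emph{Several species.} For any $n\ge1$, let $X_0,\dots,X_n$ have counts $s_i\in\{0,1\}$, and let $Y_0$ have count $1-s_0$. Consider the reactions
\begin{equation*}
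X_i+X_0\to Y_0,\qquad X_i+Y_0\to X_0,\qquad 1\le i\le n,
\end{equation*}
with unit rate constants. At order $n$, we have $\rho_{NL}(\cR)=\rho^o=2^{-n-1}$, and no MCF is exact for all deterministic initial states.

(b) \emph{Jumps of size two.} For $2X\to\emptyset$ with $U=3$ and $n=2$, we have $\rho_{NL}(\cR)=\rho^o=1/36$, and no MCF is exact for all deterministic initial states.

(c) \emph{Time-varying rates.} Consider the birth--death network
\begin{equation*}
a_\pm(t,x)=\theta_1^\pm(t)\frac{x(U-x)}{U}+\theta_2^\pm(t)\frac{x(x-1)(U-x)}{U^2}.
\end{equation*}
Let $\cR$ collect the distributions reached from deterministic states under all piecewise constant schedules $\theta_i^\pm(t)\in\{0,1\}$. For each fixed $n\ge1$,
\begin{equation*}
\lim_{U\to\infty}\rho_{NL}(\cR)=\lim_{U\to\infty}\rho^o=2^{-2n-1}.
\end{equation*}
\end{theorem}

In part (c), one MCF has to serve all schedules, as the MCF of \cite{NDV} does.

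\subsection{Error Quantification}

We return to Assumptions \ref{as:1} and \ref{as:2} and allow any initial distribution. The vector $E_n(0)$ then need not determine the future. The smallest worst-case error of any prediction of the $i$-th moment from $E_n(0)$ is
\begin{equation*}
e_i^o(t)=\tfrac12\max\big|\mu_i\big(e^{tQ}(P-P')\big)\big|,
\end{equation*}
where the maximum is over $P,P'\in\PP$ with $V_nP=V_nP'=E_n(0)$.

\begin{theorem}\label{thm:error}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $P(0)\in\PP$, and use the MCF $\phi^*$.

(a) For all $t\ge0$ and $1\le i\le n$,
\begin{align*}
|\mu_i(P(t))-\nu_i(t)|&\le2e_i^o(t),\\
|\mu_{n+1}(P(t))-\phi^*_{n+1}(E_n(t))|&\le2\rho^o .
\end{align*}

(b) Suppose the chain is irreducible, and let $0=\lambda_0<\dots<\lambda_U$ be the eigenvalues of $-Q$. There is $P'\in\cM_n$ such that
\begin{equation*}
\|P(t)-e^{tQ}P'\|_1\le\Big(\frac{2}{\min_x\pi_x}\Big)^{1/2}e^{-\lambda_{n+1}t}.
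\end{equation*}
For each $k>n$, the residual $|\mu_k(P(t))-\phi_k^*(E_n(t))|$ is at most $1+3^k$ times this bound.
\end{theorem}

The factor two is the usual one for interpolatory algorithms \cite{TWW}. Invariance allows a single autonomous closure to achieve it at all times. Part (b) shows that every solution of an irreducible CME approaches, at rate at least $\lambda_{n+1}$, a solution on which the closure is exact.

\section{Conclusion}

We studied how far the worst-case optimal affine closure can be improved on reachable distributions. For finite birth--death networks with time-invariant propensities, a Lipschitz MCF of order two is exact from all deterministic states, while affine MCFs can need order proportional to $U$ for a fixed accuracy. Outside this class, we gave examples where nonlinear MCFs gain nothing, exactly or asymptotically. We have not determined which multi-species networks admit an invariant reconstruction, or whether $\phi^*$ can be evaluated without solving the CME.

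\section*{APPENDIX}

\subsection*{Proof of Lemma \ref{lem:cone}}

We may assume $f\ne0$ and $k>n$. Let $d=\operatorname{sc}(f)\le n$. Choose $\xi_1<\dots<\xi_d$ in $(0,1)$, off the grid, that separate the blocks of constant sign of $f$. Put $w_j(z)=\prod_{i\le j}(z-\xi_i)$, with $w_0=1$. Then the numbers $w_d(x/U)f_x$ are all nonnegative or all nonpositive.

Newton's interpolation formula gives
\begin{equation*}
z^k=\sum_{j=0}^{d-1}c_jw_j(z)+c_d(z)w_d(z).
\end{equation*}
Here each $c_j$, including $c_d(z)$ for $z\in[0,1]$, is a divided difference of $z^k$ of order $j$ with nodes in $[0,1]$. Hence $0\le c_j\le\binom kj$. Since $w_df$ has one sign, $|\langle c_dw_d,f\rangle|\le\binom kd|\langle w_d,f\rangle|$.

The absolute values of the coefficients of $w_j$ sum to at most $2^j$, and $\langle1,f\rangle=0$. Thus $|\langle w_j,f\rangle|\le2^j\|V_nf\|$, and
\begin{equation*}
|\mu_k(f)|\le\sum_{j=0}^d\binom kj2^j\|V_nf\|\le3^k\|V_nf\|.
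\end{equation*}
If $V_nf=0$, all moments of $f$ vanish. Then $f=0$ because the Vandermonde matrix is invertible.

\subsection*{Proof of Lemma \ref{lem:boundary}}

Let $p\ne0$ have degree at most $n$, be nonnegative on the grid, and vanish on the support of $B$. Suppose $f=P-B$ has strictly alternating signs at $n+2$ grid points. The points with $f<0$ lie in the support of $B$, so $p$ vanishes there.

The divided difference of $p$ on all $n+2$ points is zero, and its coefficients are nonzero and alternate in sign. The points with $f>0$ thus carry coefficients of one sign. Since $p\ge0$ at these points, $p$ vanishes there too. So $p$ has $n+2$ zeros, a contradiction.

\subsection*{Proof of Lemma \ref{lem:vd}}

Write $Q=\sum_jq_jN_j$, where $q_j\ge0$ and each $N_j$ has the form $(\delta_{x'}-\delta_x)\delta_x^T$ with $|x'-x|=1$. For $0\le h<1$, the matrix $I+hN_j$ moves a fraction $h$ of entry $x$ to entry $x'$. Entry $x$ keeps its sign. Entry $x'$ keeps its sign, becomes zero, or takes the sign of its neighbor $x$. None of these adds a sign change, so $I+hN_j$ preserves $\cC_n$. The claim follows because $\cC_n$ is closed and
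\begin{equation*}
e^{tQ}=\lim_{k\to\infty}\Big[\prod_j\big(I+tq_jN_j/k\big)\Big]^k .
\end{equation*}

\subsection*{Proof of Theorem \ref{thm:main}}

Suppose first that the stationary distribution $\pi$ is unique. Then $e^{tQ}\to\pi\mathbf1^T$, and we use this limit as the value at $t=\infty$. The set $\cM_n$ in (\ref{eq:M}) is a continuous image of $[0,\infty]\times\cB_n$, so it is compact. It is forward invariant by definition.

\emph{Injectivity.} Let $B,B'\in\cB_n$ and $0\le t'\le t<\infty$. Then
\begin{equation*}
e^{tQ}B-e^{t'Q}B'=e^{t'Q}\big(e^{(t-t')Q}B-B'\big).
\end{equation*}
The vector in parentheses is in $\cC_n$ by Lemma \ref{lem:boundary}. So the left side is in $\cC_n$ by Lemma \ref{lem:vd}. Since $\cC_n$ is symmetric and closed,
\begin{equation}\label{eq:diff}
P-P'\in\cC_n\quad\text{for all }P,P'\in\cM_n .
\end{equation}
By Lemma \ref{lem:cone}, $V_n$ is injective on $\cM_n$, and its inverse $\sigma:V_n\cM_n\to\cM_n$ satisfies (\ref{eq:lip}). A distribution is an affine function of its first $U$ moments. Hence $\sigma$ is Lipschitz, with a constant depending only on $U$.

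\emph{Surjectivity.} The set $V_n\cM_n$ contains $\partial\cK_n$. The map
\begin{equation*}
(t,y)\mapsto V_ne^{tQ}\sigma(y),\qquad t\in[0,\infty],\ y\in\partial\cK_n,
\end{equation*}
is a homotopy inside $V_n\cM_n$ from the inclusion of $\partial\cK_n$ to a constant. Suppose an interior point $y_0$ of $\cK_n$ is not in $V_n\cM_n$. Composing with the radial projection from $y_0$ onto $\partial\cK_n$ then contracts $\partial\cK_n$ within itself. This is impossible, since $\partial\cK_n$ is homeomorphic to the sphere of dimension $n-1$. Hence $V_n\cM_n=\cK_n$, and $\sigma$ is an invariant reconstruction.

\emph{Uniqueness.} Let $\sigma'$ be any invariant reconstruction. For $B\in\cB_n$, the vector $\sigma'(V_nB)-B$ lies in $\cC_n$ by Lemma \ref{lem:boundary}, and it is zero by Lemma \ref{lem:cone}. So the range of $\sigma'$ contains $\cB_n$, and hence $e^{tQ}B$ for all finite $t$. Thus $\sigma'=\sigma$, except possibly at $V_n\pi$.

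Let $P=\sigma'(V_n\pi)$, and suppose $P\ne\pi$. For $t>0$ we have $e^{tQ}P\ne P$, since otherwise $P=e^{ktQ}P\to\pi$ as $k\to\infty$. So $e^{tQ}P$ is another element of the range of $\sigma'$, and it lies in $\cM_n$. Letting $t\to0$ gives $P\in\cM_n$. Injectivity then gives $P=\pi$, a contradiction.

\emph{General propensities.} Add $\varepsilon(U-x)$ to $a_+$ and $\varepsilon x$ to $a_-$. The new chain is irreducible, so it has an invariant reconstruction $\sigma_\varepsilon$. These maps share one Lipschitz constant and satisfy $\sigma_\varepsilon(V_nB)=B$ on $\cB_n$. By the Arzel\`a--Ascoli theorem, they converge uniformly along a sequence $\varepsilon\to0$. The limit is a reconstruction whose range contains $\cB_n$. Both (\ref{eq:inv}) and (\ref{eq:lip}) pass to the limit.

\subsection*{Proof of Corollary \ref{cor:exact}}

Let $\tilde P(t)=e^{tQ}\sigma(E_n(0))$ and $\nu=V_n\tilde P$. By (\ref{eq:inv}), $\tilde P(t)=\sigma(\nu(t))$, so $\mu_k(\tilde P(t))=\phi_k^*(\nu(t))$. Equation (\ref{eq:moments}) for $\tilde P$ is therefore (\ref{eq:closed}). The solution is unique because $\phi^*$ is Lipschitz. If $P(0)$ has at most $n/2$ support points, it lies in $\cB_n$ and hence in the range of $\sigma$. Then $\tilde P(t)=P(t)$.

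\subsection*{Proof of Theorem \ref{thm:sep}}

(a) For $n\ge2$, Corollary \ref{cor:exact} gives $\rho_{NL}(\cR)=0$. The number $\rho^o$ is the uniform distance on the grid from $z^{n+1}$ to the polynomials of degree at most $n$. It is positive because the grid has at least $n+2$ points.

Now let $n=1$ and let the chain be irreducible. Choose $x\in\{1,2\}$ with $x/U\ne\mu_1(\pi)$. By continuity, the solution from $\delta_0$ or the one from $\delta_U$ has $\mu_1=x/U$ at some $t>0$. Its variance is then positive, whereas $\delta_x$ has the same mean and zero variance.

(b) Let $m=0$ for the first network and $m=\lfloor U/2\rfloor$ for the second. From $\delta_x$, the chain is absorbed at $m$ if $x\le m$, and at $U$ otherwise. So
\begin{equation*}
\lim_{t\to\infty}\mu_1(P(t))=\frac mU+\Big(1-\frac mU\Big)\mathbf 1_{\{x>m\}} .
\end{equation*}
For an affine MCF, $\nu_1(t)$ is an affine function of $V_n\delta_x$, and hence a polynomial in $x$ of degree at most $n$. Since $1-m/U\ge1/2$, for large $t$ the polynomial $(\nu_1(t)-m/U)/(1-m/U)$ is within $1/3$ of $\mathbf 1_{\{x>m\}}$ at $x=0,\dots,U$. By Paturi's theorem \cite{Paturi}, for $0\le m\le U/2$ any polynomial with this property has degree at least $c_0\sqrt{U(m+1)}$, where $c_0>0$ is absolute. Both bounds follow.

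\subsection*{Proof of Theorem \ref{thm:lower}}

If $P,P'\in\cR$ and $V_nP=V_nP'$, the triangle inequality gives
\begin{equation}\label{eq:two}
\rho_{NL}(\cR)\ge\tfrac12\|H_n(P-P')\| .
\end{equation}
In each part we combine this with (\ref{eq:range}) and an upper bound on $\rho^o$.

(a) The molecules $X_1,\dots,X_n$ disappear independently at rate one, and each disappearance flips $s_0$. So $\chi=\prod_{i=0}^n(1-2s_i)$ is conserved. Start from $s_1=\dots=s_n=1$, with $s_0=0$ or $s_0=1$. At $t=\ln2$, the two distributions are uniform on the two sets $\{\chi=\pm1\}$. Under both, any $n$ coordinates are independent and uniform, so the moments up to order $n$ agree. The expectations of $s_0\cdots s_n$ are $0$ and $2^{-n}$, in some order. Thus $\rho_{NL}(\cR)\ge2^{-n-1}$.

Conversely, $s_0\cdots s_n-(-1/2)^{n+1}\chi$ has degree at most $n$. Every other monomial of degree $n+1$ equals a monomial of lower degree on $\{0,1\}^{n+1}$. Hence $\rho^o\le2^{-n-1}$.

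Finally, $\psi=\prod_{i=0}^{n-1}(1-2s_i)$ has degree $n$ and satisfies $\frac d{dt}\mathbb E\psi=\mathbb E\chi-\mathbb E\psi$. At $t=\ln2$, the two solutions therefore have the same $E_n$ and different $\dot E_n$. They cannot both solve (\ref{eq:closed}).

(b) The solution from $\delta_2$ passes through $\frac14\delta_0+\frac34\delta_2$, and the one from $\delta_3$ passes through $\frac34\delta_1+\frac14\delta_3$. Both distributions have $\mathbb ES=3/2$ and $\mathbb ES^2=3$. Their values of $\mathbb ES^3$ are $6$ and $15/2$. After normalization, (\ref{eq:two}) gives $\rho_{NL}(\cR)\ge1/36$.

The polynomial $x^3-\frac92x^2+5x-\frac34$ has absolute value $3/4$ at $x=0,1,2,3$, so $\rho^o\le1/36$. Moreover, $\frac d{dt}\mathbb ES^2$ is a nonzero multiple of $\mathbb E[S(S-1)^2]$, which differs between the two distributions. Thus no MCF is exact for both.

(c) Regard distributions as measures on $[0,1]$, with the Wasserstein metric, and write $\cR_U$ for $\cR$. Let $\cL$ be the set of probability measures whose distance to $\cR_U$ tends to zero as $U\to\infty$. This set is closed.

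\emph{Step 1: deterministic limit.} Let $v_k(z)=z^k(1-z)$, and let $e^{sv_k}$ be its flow. If only $\theta_i^\pm$ is switched on, $S/U$ has drift $\pm v_i+O(1/U)$. Its martingale part has variance $O(s/U)$ after time $s$. As in \cite{Kurtz}, Gronwall's inequality gives
\begin{equation*}
\mathbb E\big|S(s)/U-e^{\pm sv_i}(S(0)/U)\big|=O(U^{-1/2}),
\end{equation*}
uniformly in $S(0)$ and for bounded $s$.

For a word $i_1,\dots,i_J\in\{1,2\}$ and $\tau\in\RR^J$, put
\begin{equation*}
g_\tau=e^{\tau_Jv_{i_J}}\circ\dots\circ e^{\tau_1v_{i_1}} .
\end{equation*}
Run the corresponding reactions for times $|\tau_j|$, using births if $\tau_j>0$ and deaths if $\tau_j<0$. The resulting transition matrix $T_\tau^U$ is continuous in $\tau$ and preserves $\cR_U$. By the estimate above,
\begin{equation}\label{eq:lln}
P_U\to\alpha\quad\Longrightarrow\quad T^U_\tau P_U\to(g_\tau)_*\alpha ,
\end{equation}
uniformly for bounded $\tau$. Here $(g_\tau)_*\alpha$ is the image measure. In particular, $\cL$ is invariant under every $g_\tau$.

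\emph{Step 2: a limit without atoms.} Start from $S=1$ with only $\theta_1^+$ switched on. For $0<z<1$, the time needed to reach $k=\lceil zU\rceil$ is
\begin{equation*}
\sum_{x=1}^{k-1}\frac{\omega_x}{x}+\sum_{x=1}^{k-1}\frac{\omega_x}{U-x},
\end{equation*}
where the $\omega_x$ are independent unit exponentials. The first sum is distributed as the maximum of $k-1$ unit exponentials. After $\ln k$ is subtracted, its distribution function tends to $\exp(-e^{-u})$. The second sum tends to $-\ln(1-z)$ in probability. Hence
\begin{equation*}
\Pr\big(S(\ln U)\ge zU\big)\to\exp\big(-z/(1-z)\big).
\end{equation*}
So $\cL$ contains a measure $\eta$ with a positive density on $(0,1)$.

\emph{Step 3: every measure is in $\cL$.} We steer finitely many points at once, as in ensemble control \cite{AS}. Since
\begin{equation*}
v_1v_k'-v_kv_1'=(k-1)(v_k-v_{k+1}),
\end{equation*}
the Lie algebra generated by $v_1$ and $v_2$ contains every $v_k$. Let these fields act coordinatewise on the connected manifold
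\begin{equation*}
\Delta_N=\{\zeta:0<\zeta_1<\dots<\zeta_N<1\}.
\end{equation*}
By the Vandermonde determinant, $v_1,\dots,v_N$ span every tangent space. The Chow--Rashevskii and orbit theorems \cite[Ch.~5]{AgS} then give two facts.
\begin{itemize}
\item Any point of $\Delta_N$ is mapped to any other by some $g_\tau$.
\item For each $\zeta\in\Delta_N$, there are a word and a $\tau^0$ such that $g_{\tau^0}\zeta=\zeta$ and $\tau\mapsto g_\tau\zeta$ is a submersion at $\tau^0$.
\end{itemize}

Let $\alpha$ have a positive density. Choose $g_\tau$ taking the $j/(N+1)$ quantiles of $\eta$, for $1\le j\le N$, to those of $\alpha$. As $g_\tau$ is increasing, the distribution functions of $(g_\tau)_*\eta$ and $\alpha$ differ by at most $1/(N+1)$. Such $\alpha$ are dense and $\cL$ is closed. So $\cL$ contains every probability measure on $[0,1]$.

\emph{Step 4: exact matching.} Let $M(\alpha)\in\RR^{n+1}$ list the first $n+1$ moments of a probability measure $\alpha$ on $[0,1]$. Let $y$ be an interior point of the range of $M$. We claim that $y\in M(\cR_U)$ for all large $U$.

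A convex set and its closure have the same interior. So every interior point is represented by finitely many atoms in $(0,1)$. By first splitting off a small mass on $n+1$ distinct points, we can write $y=M(\alpha)$ with
\begin{equation*}
\alpha=\sum_{i=1}^N\beta_i\delta_{\zeta_i},\qquad \beta_i>0,\quad \zeta\in\Delta_N,\quad N\ge n+1 .
\end{equation*}
The Jacobian of $M(\alpha)$ in $\zeta$ has entries $k\beta_i\zeta_i^{k-1}$, so its rank is $n+1$. By Step 3, $F(\tau)=M((g_\tau)_*\alpha)$ is a submersion at some $\tau^0$ with $F(\tau^0)=y$. Hence there is a continuous map $\tau(h)$, on a closed ball around $0$, such that $F(\tau(h))=y+h$.

Choose $P_U\in\cR_U$ with $P_U\to\alpha$. By (\ref{eq:lln}), the continuous maps
\begin{equation*}
h\mapsto y+h-M\big(T^U_{\tau(h)}P_U\big)
\end{equation*}
tend to zero uniformly. For large $U$ they map the ball into itself. Brouwer's fixed point theorem then gives an $h$ with $M(T^U_{\tau(h)}P_U)=y$.

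\emph{Step 5: conclusion.} The monic Chebyshev polynomial of degree $n+1$ on $[0,1]$ has uniform norm $\kappa=2^{-2n-1}$. Thus $\rho^o\le\kappa$. This polynomial alternates between $\kappa$ and $-\kappa$ at $n+2$ points. Split the divided difference on these points into its positive and negative parts, and normalize them. This gives probability measures $\alpha^\pm$ whose first $n$ moments agree and whose next moments differ by $2\kappa$.

Mix each of them with Lebesgue measure, giving the latter weight $\varepsilon\in(0,1)$. Both moment vectors become interior points. By Step 4 and (\ref{eq:two}), for all large $U$,
\begin{equation*}
(1-\varepsilon)\kappa\le\rho_{NL}(\cR_U)\le\rho^o\le\kappa .
\end{equation*}
Letting $\varepsilon\to0$ completes the proof.

\subsection*{Proof of Theorem \ref{thm:error}}

(a) The distributions $P(0)$ and $\sigma(E_n(0))$ have the same first $n$ moments. With (\ref{eq:sol}), this gives the first bound. Likewise, $P(t)$ and $\sigma(E_n(t))$ have the same first $n$ moments. Inequality (\ref{eq:two}), with $\PP$ in place of $\cR$, gives the second.

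(b) Let $u_0=\pi,u_1,\dots,u_U$ be eigenvectors of $-Q$ for $\lambda_0,\dots,\lambda_U$. We use the Gantmacher--Krein theorem \cite[Theorem 1]{MS}, applied to the oscillatory matrix $I+hQ$ with $h>0$ small. It states that a nonzero combination of $u_{n+1},\dots,u_U$ has at least $n+1$ sign changes.

Let $Wf\in\RR^n$ be the coordinates of $f$ along $u_1,\dots,u_n$. The coordinate along $u_0$ is $\mathbf1^Tf$. Therefore
\begin{equation}\label{eq:W}
f\in\cC_n,\quad Wf=0\quad\Longrightarrow\quad f=0 .
\end{equation}
By (\ref{eq:diff}), the continuous map $G=W\sigma$ is injective on $\cK_n$. By invariance of domain, it maps the interior of $\cK_n$ onto an open set.

For $0\le s<1$, the vector $P_s=(1-s)\pi+sP(0)$ has full support, so it is not in $\cB_n$. Lemma \ref{lem:boundary} and (\ref{eq:W}) give $WP_s\notin W\cB_n=G(\partial\cK_n)$. Hence the set of $s\in[0,1)$ with $WP_s\in G(\cK_n)$ is relatively open. It is also relatively closed and contains $0$, so it is all of $[0,1)$. By compactness, $WP(0)=WP'$ for some $P'\in\cM_n$.

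Thus $f=P(0)-P'$ is a combination of $u_{n+1},\dots,u_U$. By detailed balance, $Q$ is self-adjoint in the norm $(\sum_xf_x^2/\pi_x)^{1/2}$, which dominates $\|f\|_1$. Since $\sum_xf_x^2\le2$, the first claim follows.

For the residual, note that $\mu_k(e^{tQ}P')=\phi_k^*(V_ne^{tQ}P')$. Each moment of $e^{tQ}f$ is at most $\|e^{tQ}f\|_1$ in absolute value, and $\phi_k^*$ is $3^k$-Lipschitz. This gives the factor $1+3^k$.

\end{document}
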